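# Periodic Technology Introductions Are Eventually Optimal, and the Warm-Up Can Be Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Kash, Key and Zoumpoulis (2023), in which a subscription provider times and prices successive upgrades. Customers are myopic, stay for $d$ periods, pay a switching cost and cannot skip an upgrade. Their types have a monotone hazard rate. If the intervals between introductions are required to be non-increasing, a constant interval is known to be optimal after a warm-up shorter than $d$. Numerical experiments suggested that the same holds without that requirement.

We first remove the requirement. Every instance has a policy, optimal among all schedules, whose intervals are constant after at most $K\delta^{-Kd}d^2$ periods. Here $\delta$ is the discount factor and $K$ is an absolute constant.

We then show that the short warm-up does not carry over. In some instances every optimal policy lengthens its interval $\Omega(d)$ times, over $\Omega(d^2)$ periods. The worst-case warm-up is therefore $\Theta(d^2)$ when the lifetime discount factor $\delta^d$ is bounded below. Finally, we show that the eventual period need not be the period that is best in steady state.

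## 1 Introduction

Software suites, cloud platforms and phone plans are often renewed on a fixed calendar. When upgrading is costly for customers, it is not obvious that a fixed calendar is best. A release that follows quickly on the previous one is a small improvement, and many subscribers decline it. If they then drop off the upgrade path, the provider loses them for later releases too. One can imagine profitable schedules that alternate short and long intervals forever.

Kash, Key and Zoumpoulis (2023), henceforth KKZ, model this trade-off with prices that depend on a customer's upgrade experience. Their main timing theorem considers schedules with non-increasing intervals. Within that class, some optimal schedule is periodic after a warm-up shorter than one customer lifetime $d$. Two questions remain. Is a constant interval eventually optimal among all schedules? If so, how long does it take to get there?

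Our first result answers the first question positively for every instance of the model (Section 5.1). The warm-up is at most $K\delta^{-Kd}d^2$. This is $O(d^2)$ when $\delta^d$ is bounded below, as happens when the decision grid is refined while the interest rate and the calendar lifetime of a customer stay fixed.

Our second result is a matching lower bound in that regime (Section 5.2). It can be optimal to start with frequent releases and to slow down gradually over $\Omega(d)$ customer lifetimes.

Our third result concerns the period itself (Section 5.3). The provider may keep a short period forever although a longer one is strictly better in steady state.

Section 2 discusses earlier work, Section 3 states the model, and Section 4 develops the formulation behind all three results. Proofs are in the appendices.

## 2 Literature Review and Contribution

### 2.1 Timing of product generations

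The closest work is KKZ, which grew out of a study of virtual machines (Kash et al., 2018). We use the numbering of their version of August 10, 2023. Their Theorem 2 is the result for non-increasing intervals described above. They note that the restriction is unnecessary if customers upgrade at most once. Their Theorem 3 allows general intervals, but compares policies only by the utility earned from a prescribed later date onward. For total utility over general schedules, their evidence is numerical (their Section 5.3).

In other models, Krankel et al. (2006) obtain threshold policies for successive durable products. Lobel et al. (2016) find that a firm that commits to a schedule for strategic consumers generally alternates short and long cycles. Stationary primitives alone therefore do not imply a constant interval.

### 2.2 Cycles in dynamic pricing

Besbes and Lobel (2015) bound the length of optimal price cycles by twice the customers' maximal willingness to wait. Qian et al. (2025) give asymptotically tight cycle lengths for patient customers. These papers bound the repeating part of a policy. Here that part is a single interval, and we bound the time needed to reach it.

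### 2.3 Our contribution

We take from KKZ the model, the reduction of prices to thresholds, and the functions $h$ and $\rho$ below. Their proof of Theorem 2 also works by inserting copies of an interval. Virtual valuations are due to Myerson (1981). Cutting and splicing policies is a standard device, used for example by Besbes and Lobel (2015).

What we add is a monotonicity property of continuation values that holds without any restriction on the schedule. We combine it with a counting argument that bounds the warm-up, and we construct instances with a quadratic warm-up.

## 3 A Model of Upgrades with Experience-Based Prices

Time is discrete and the discount factor is $\delta\in(0,1)$. A unit-mass *cohort* of customers arrives in each period and stays for $d\ge2$ periods. Types $\theta$ have distribution $F$ with differentiable density $f$.

The provider chooses integer introduction dates $s_1<s_2<\cdots$, with $s_1>s_0=0$, and pays $C>0$ at each. We write $z_j=s_j-s_{j-1}$. Class $j$ gives type $\theta$ a benefit of $\theta s_j$ per period. Its per-period price is $x_{j,m}$ for a customer who has upgraded $m$ times.

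A new customer takes the available class with the best current payoff, or leaves. An existing customer upgrades when her gain in the current period covers a switching cost $c>0$. The provider maximizes discounted revenue less introduction costs. We keep both standing assumptions of KKZ throughout.

**Assumption 1.** An upgrade to class $j$ is possible only from class $j-1$, at date $s_j$.

**Assumption 2.** The support of $f$ is $[0,\zeta]$ or $[0,\infty)$, and $(1-F)/f$ is non-increasing on it.

We do not impose their Assumption 3, which requires $z_2\ge z_3\ge\cdots$.

The *warm-up* of a policy is the least value of $s_j-s_1$ over those $j\ge1$ with $z_{j+1}=z_{j+2}=\cdots$. It is infinite if there is no such $j$. The common interval is the *period*.

## 4 Optimal Pricing as Loss Minimization

### 4.1 Preliminaries

Let $p^*$ maximize $\theta(1-F(\theta))$, let $R$ be the maximum, and let $v(\theta)=\theta-(1-F(\theta))/f(\theta)$. We call introduction $j\ge2$ *step* $j$. For $i\ge2$, *group* $i$ consists of the cohorts arriving in $[s_{i-1},s_i)$. We use one result of KKZ.

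**Fact (KKZ, Lemma 1).** *Fix the introduction dates. Maximal revenue is attained by selling the latest class $j$ to new customers at price $s_jp^*$ and optimizing, separately for each group $i$, over thresholds $p^*\le\theta_{i,i}\le\theta_{i,i+1}\le\cdots$. At step $j$, the remaining members of group $i$ with type at least $\theta_{i,j}$ upgrade, and their per-period payment changes by $z_j\theta_{i,j}-c$.*

Let $\mu$ be the image of the measure $v(\theta)f(\theta)\,d\theta$ on $\{\theta>p^*\}$ under $\theta\mapsto c/v(\theta)$. It has no atoms and has total mass $R$. A threshold $\theta$ corresponds to the *cutoff* $Y=c/v(\theta)$, and
$$(1-F(\theta))(z\theta-c)=\int_0^Y(z-y)\,\mu(dy).$$
This expression is largest at $Y=z$. Its maximum and its shortfall from that maximum are
$$\varphi(z)=\int(z-y)^+\mu(dy),\qquad \ell(z,Y)=\int_{\min(z,Y)}^{\max(z,Y)}|z-y|\,\mu(dy).$$

A cohort of age $k<d$ has *weight* $w_k=1+\delta+\dots+\delta^{d-1-k}$. We set $w_k=0$ for $k\ge d$. Define
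$$B=\sum_{k\ge1}w_k,\qquad \alpha=\frac{Rw_0}{1-\delta},\qquad h(z)=\alpha z+B\varphi(z)-C,\qquad \rho(z)=\frac{\delta^zh(z)}{1-\delta^z}.$$
Thus $\rho(z)$ is the steady-state value of period $z$. Let $\rho^*$ be its maximum over the positive integers, and let $T^*$ be a maximizer.

### 4.2 The optimization problem

We add a fictitious group 1, consisting of all arrival dates before $s_1$, whose cutoff is always $0$. Every other group $i$ has cutoffs $Y_{i,i}\ge Y_{i,i+1}\ge\cdots$ in $[0,\infty]$. The *loss* at step $j$ is
$$L_j=\sum_{i\le j}\ \sum_{t\in\text{group }i}w_{s_j-t}\,\ell(z_j,Y_{i,j}).$$

**Lemma 1.** *Optimal policies exist and make infinitely many introductions. Their schedules are exactly those that, with suitable cutoffs, maximize*
$$\delta^{s_1}(\alpha s_1-C)+\sum_{j\ge2}\delta^{s_j}\big(h(z_j)-L_j\big).\tag{1}$$

From now on a policy is a schedule together with cutoffs.

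Because cutoffs cannot rise, lengthening the interval can force a loss. For $q<p$, put $J(q,p)=\int_q^p\min(y-q,p-y)\,\mu(dy)$. If $Y\ge Y'$, every $y\in(q,p)$ satisfies $y\le Y$ or $y>Y'$, so $\ell(q,Y)+\ell(p,Y')\ge J(q,p)$. Summing over the cohorts present at two steps $i<j$ with $z_i<z_j$ gives
$$L_i+L_j\ \ge\ J(z_i,z_j)\sum_{k>s_j-s_i}w_k.\tag{2}$$

### 4.3 Properties of continuation values

For $j\ge1$, let $V_j=\sum_{i>j}\delta^{s_i-s_j}(h(z_i)-L_i)$. For a number $V$, let
$$\Gamma_V(z)=(\delta^{-z}-1)V-h(z)=(\delta^{-z}-1)(V-\rho(z)).$$
We define the *cost* of step $j$ as
$$D_j=V_j-V_{j-1}=\Gamma_{V_{j-1}}(z_j)+L_j.\tag{3}$$

Consider any $n$ consecutive steps, with intervals $z_i$, losses $L_i$ and elapsed times $t_i$, followed by a continuation worth $V'$. By telescoping, their total value is, for every $V$,
$$V+\delta^{t_n}(V'-V)-\sum_{i=1}^n\delta^{t_i}\big(\Gamma_V(z_i)+L_i\big).\tag{4}$$
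Taking $V=\rho^*$ and $n\to\infty$ shows that $V_j\le\rho^*$.

The next lemma rests on the observation that any interval can be repeated forever without increasing the loss.

**Lemma 2.** *In an optimal policy, every step has $D_j\ge0$. If $z_j\le d-2$, then $D_j\ge\delta^{2d}L_j$. If $D_j=0$, it is also optimal to repeat $z_j$ forever after step $j$.*

We also need bounds on the values and on long intervals.

**Lemma 3.** *If some maximizer of $\rho$ is at least $d-1$, then some optimal policy has that period and warm-up zero. Otherwise, every optimal policy satisfies:*

*(a) $\sum_jD_j\le\rho^*-V_1\le Rd^3$;*

*(b) $(1-\delta)^2V_j\ge\delta^{2d}Rd$ for all $j\ge1$;*

*(c) if a step has $z_j\ge d-1$, then $z_j\le2d$ and $D_{j+1}=0$.*

## 5 Optimal Introduction Times

### 5.1 Periodicity without restrictions on the intervals

**Theorem 1.** *There is an absolute constant $K$ such that every instance satisfying Assumptions 1 and 2 has an optimal policy with warm-up at most $K\delta^{-Kd}d^2$. Its period $T$ satisfies $\rho(T)\ge\rho^*-Rd^3$.*

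Optimality here refers to total discounted utility, over all schedules and prices.

By Lemma 2, it suffices to bound how long the costs can stay positive. We divide time into blocks of length $2d$ and construct a shortcut between any two blocks. Optimality then allows many blocks of comparable cost only if the intervals increase along them. Expensive blocks must use up mass of $\mu$, which limits their number. Most very cheap blocks contain only two adjacent interval lengths, and their costs lie in a narrow range. For fixed $\delta^d$, these restrictions leave room for only $O(d)$ blocks.

### 5.2 A quadratic warm-up can be necessary

**Theorem 2.** *There are a distribution $F$ on $[0,1]$ satisfying Assumption 2 and a constant $\gamma>0$ with the following property. For every sufficiently large $d$, there are $c,C>0$ such that, for all $\delta$ sufficiently close to $1$, every optimal policy has $z_j>z_{j-1}$ for at least $\gamma d$ indices $j\ge3$ and has warm-up at least $\gamma d^2$.*

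In these instances, $\Omega(d)$ different periods have almost the same steady-state value. The longest is slightly better, but the shortest is the cheapest to start with. Lengthening the interval by $a$ causes a loss of order $da^2$, so the provider moves in small increments. In particular, no schedule with non-increasing intervals is optimal.

Theorems 1 and 2 together determine the order of the warm-up.

**Corollary 1.** *Fix $\beta\in(0,1)$. Over instances with lifetime $d$ and $\delta^d\ge\beta$, the worst-case value of the shortest optimal warm-up is $\Theta(d^2)$ as $d\to\infty$.*

### 5.3 The eventual period

Theorem 1 does not say that $T=T^*$, and this can fail.

**Proposition 1.** *Let $F$ be uniform on $[0,1]$, and let $d=4$, $\delta=1/2$, $c=1$ and $C=13/64+10^{-4}$. The unique maximizer of $\rho$ is $T^*=2$, but every optimal policy has $z_j=1$ for all $j\ge2$.*

These optimal schedules have non-increasing intervals. Corollary 1 of KKZ, which identifies the eventual period in that class with $T^*$, therefore needs a qualification: reaching $T^*$ may require lengthening the interval. Their Theorem 2 is unaffected.

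## 6 Discussion

In this model the provider never needs to alternate intervals forever. However, the adjustment to a constant interval can last far longer than it takes the customer base to fill. The reason is that the set of customers who remain eligible for upgrades is costly to enlarge quickly.

The upper bound is tight in $d$ when $\delta^d$ is bounded below. For fixed $\delta$ and growing $d$, it is exponential, and we do not know whether the factor $\delta^{-Kd}$ can be removed. The analysis also relies on myopic customers and on Assumption 1.

## References

Besbes, O. and I. Lobel (2015), "Intertemporal price discrimination: Structure and computation of optimal policies." *Management Science*, 61, 92–110.

Kash, I. A., P. B. Key and S. I. Zoumpoulis (2018), "Optimal pricing and introduction timing of new virtual machines." *ACM Conference on Economics and Computation*.

Kash, I. A., P. B. Key and S. I. Zoumpoulis (2023), "Optimal pricing and introduction timing of technology upgrades in subscription-based services." *Operations Research*, 71(2), doi:10.1287/opre.2022.2364.

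Krankel, R. M., I. Duenyas and R. Kapuscinski (2006), "Timing successive product introductions with demand diffusion and stochastic technology improvement." *Manufacturing & Service Operations Management*, 8, 119–135.

Lobel, I., J. Patel, G. Vulcano and J. Zhang (2016), "Optimizing product launches in the presence of strategic consumers." *Management Science*, 62, 1778–1799.

Myerson, R. B. (1981), "Optimal auction design." *Mathematics of Operations Research*, 6, 58–73.

Qian, S., X. Su and C. Zhou (2025), "Asymptotically tight bounds on the optimal pricing strategy with patient customers." *Operations Research*, 73(2), doi:10.1287/opre.2021.0459.

## A Proof of Lemma 1

We apply the Fact. The initial purchases of a cohort arriving at $t\in[s_j,s_{j+1})$ are worth $\delta^tw_0Rs_j$. Their sum over $t$ is $\alpha\sum_{j\ge1}\delta^{s_j}z_j$.

At step $j$, a cohort of age $k\ge1$ with cutoff $Y$ adds $\delta^{s_j}w_k(\varphi(z_j)-\ell(z_j,Y))$. This is zero for fictitious cohorts, since $\ell(z,0)=\varphi(z)$. Summing and subtracting introduction costs gives (1).

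Allowing all cutoffs in $[0,\infty]$ does not change the optimum. For a real group, raising every cutoff below $1$ to $1$ preserves feasibility and increases no loss. Every cutoff of at least $1$ is equivalent to one that comes from a threshold.

For existence, encode a schedule by its indicator sequence and index the cutoffs by pairs of dates. The feasible set is compact in the product topology. The contribution of date $s$ is continuous and is $O(s\delta^s)$ uniformly over policies, because $\ell(z,Y)\le Rz+c$. Hence a maximum exists.

A finite schedule is not optimal. Appending an interval $z\ge d-1$ with $\alpha z>C$, with cutoff $z$, strictly increases utility. ∎

## B Proof of Lemma 2

Let $z=z_j$ and $n=\lceil(d-1)/z\rceil$. After step $j$, repeat $z$ forever. Let the existing groups keep their step-$j$ cutoffs, and give later groups cutoff $z$.

Later groups have no loss, and the weights of existing cohorts decrease with age. So every repetition has loss at most $L_j$, and the loss is zero from the $n$th repetition on. Optimality gives
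$$V_j\ge\frac{\delta^z(h(z)-L_j)+\delta^{nz}L_j}{1-\delta^z}.$$
Since $D_j=(1-\delta^z)V_j-\delta^z(h(z)-L_j)$, we obtain $D_j\ge\delta^{nz}L_j\ge0$. If $z\le d-2$, then $nz\le2d$. If $D_j=0$, the displayed inequality is an equality, so the repetition attains $V_j$. ∎

## C Proof of Lemma 3

After an interval of length at least $d-1$, only the newest group is present. If $T^*\ge d-1$, repeating $T^*$ from step 2 with cutoff $T^*$ has no loss and attains $V_1=\rho^*$. Suppose now that $T^*\le d-2$.

(a) Repeat $T^*$ from step 2 with cutoff $T^*$. Only group 1 has a loss. It is present for at most $d/T^*$ steps and loses at most $B\varphi(T^*)\le d^2RT^*$ at each. So $V_1\ge\rho^*-Rd^3$. The bound on $\sum_jD_j$ follows from $V_j\le\rho^*$.

(b) Let $H(z)=h(z)+\rho^*$. Its unit increments lie in $[\alpha,\alpha+BR]$. Also $H(z)\le\delta^{-z}\rho^*$, with equality at $T^*$. Hence $H(T^*)+\alpha\le H(T^*+1)\le H(T^*)/\delta$, which gives
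$$(1-\delta)H(T^*)\ge\alpha\delta.\tag{5}$$
After any history, one interval $z\ge d-1$ followed by $T^*$ forever can be run without loss. Thus $V_j\ge\delta^zH(z)$ for all $j\ge1$ and $z\ge d-1$. Take $z=d-1$, and use (5), $H(d-1)\ge H(T^*)$ and $w_0\ge d\delta^d$.

(c) Let $z=z_j\ge d-1$. We have $\delta^zH(z)\le V_{j-1}=\delta^z(h(z)-L_j+V_j)\le\delta^zH(z)$. So $V_j=\rho^*$, and hence $D_{j+1}=0$.

If $z\ge d$, then also $\delta^{z-1}H(z-1)\le V_{j-1}=\delta^zH(z)$. This gives $(1-\delta)H(z)\le\alpha+BR$. Combining it with $H(z)\ge H(T^*)+\alpha(z-T^*)$ and (5), we obtain $z-T^*\le1+B/w_0\le d$. ∎

## D Proof of Theorem 1

In this appendix, $X\lesssim Y$ means $X\le K\delta^{-Kd}Y$ for an absolute constant $K$, which may change from one use to the next. Put $\sigma=Rd$.

By Lemma 3, we may assume that every maximizer of $\rho$ is at most $d-2$. Fix an optimal policy. Call step $j$ *transient* if every step $i\le j$ has $D_i>0$ and $z_i\le d-2$. Transient steps satisfy $L_j\lesssim D_j$ by Lemma 2. We will prove that
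$$s_j-s_1\lesssim d^2\quad\text{for every transient step }j.\tag{6}$$

This implies the theorem. The first non-transient step either has cost zero or, by Lemma 3(c), has length at most $2d$ and is followed by a step of cost zero. By Lemma 2, we may repeat the interval $T$ of that zero-cost step forever. By (3), $\rho(T)\ge V_1$, and Lemma 3(a) gives the bound on $\rho(T)$.

### D.1 Shortcuts

Define
$$E_j=\frac d{z_j}L_j+\sum_{i:\ s_j<s_i<s_j+d}L_i,\qquad Q_j=\frac d{z_j}D_j+E_j.$$
Let $M(z,z')=(d^3/z')(z'-z)\,\mu((z,z'))$ if $z<z'$, and let $M(z,z')=0$ otherwise.

**Lemma 4.** *For transient steps $j<j'$,*
$$D_j+\dots+D_{j'}\lesssim Q_j+Q_{j'}+M(z_j,z_{j'}).\tag{7}$$
*If $z_j=z_{j'}$, then also*
$$D_j+\dots+D_{j'}\lesssim (d/z_j)D_j+E_{j'}.\tag{8}$$

*Proof.* Write $z=z_j$, $z'=z_{j'}$ and $V=V_{j-1}$. Keep the policy through step $j$. Continue with $n=\lceil(d-1)/z\rceil$ intervals $z$. Follow them with $n'=\lceil(d-1)/z'\rceil$ intervals $z'$, which we call the *bridge*, and then with $z_{j'+1},z_{j'+2},\dots$. Both $nz$ and $n'z'$ are at most $2d-4$.

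We assign cutoffs as follows.

- Groups up to $j$ keep their step-$j$ cutoffs. They have left before the bridge.
- The next $n$ groups use $z$ before the bridge and $\min(z,z')$ from then on. They have left by its last step.
- The $k$th youngest bridge group has ages $(k-1)z'+1,\dots,kz'$ at the end of the bridge. Draw $a$ uniformly from these ages. The group's *model* is the original cohort of age $\lceil a/4\rceil$ at date $s_{j'}$. The group uses its model's step-$j'$ cutoff throughout the bridge, and its model's subsequent cutoffs afterwards.
- Later groups copy the original groups $j'+1,j'+2,\dots$.

Every realization is feasible. At step $j$ and its $n$ copies, the loss is at most $L_j$. So $\Gamma_V(z)$ plus the loss is at most $D_j$.

Each model age $b$ is at most $d/2$, so $w_b\ge w_1/2$. Each is followed by at most four cohorts in expectation. The bridge groups therefore have expected loss at most $8L_{j'}$ at each bridge step. The preceding $n$ groups add at most $d^2(z'-z)^+\mu((z,z'))$.

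After the bridge, the youngest bridge group has the same ages and cutoffs as the original group $j'$. Members of the other bridge groups are older than their models, so their weights are no larger. Hence the copy of step $i>j'$ has expected loss at most $5L_i$ if $s_i<s_{j'}+d$, and at most $L_i$ otherwise. The expected continuation value after the bridge is thus at least $V_{j'}-4E_{j'}$.

By optimality, the new policy is worth at most $V$ from date $s_{j-1}$. The bridge ends within $5d$ periods of that date. Taking expectations in (4) gives
$$V_{j'}-V\lesssim\frac dzD_j+\frac d{z'}\Gamma_V(z')^++E_{j'}+M(z,z').$$
Since $V\le V_{j'-1}$, we have $\Gamma_V(z')\le D_{j'}$, which proves (7). If $z=z'$, then $\Gamma_V(z')\le D_j$, which proves (8). ∎

### D.2 Crossing an interval length

A *crossing* of the integer $m$ is a pair of transient steps $i<j$ with $z_i<m<z_j$ such that all intervals strictly between them equal $m$. For $1\le m\le d-2$, let $r_m\in\{1,\dots,m\}$ be congruent to $d-1$ modulo $m$.

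**Lemma 5.** *All crossings of $m$, with at most one exception, satisfy $D_i+\dots+D_j\gtrsim\sigma(r_m/d)^2$.*

*Proof.* First consider any transient steps $i<j$ with $q=z_i$, $p=z_j\ge q+2$ and $u=d-1-(s_j-s_i)\ge1$. We claim that
$$S:=D_i+\dots+D_j\gtrsim\sigma\big((p-q)u/d\big)^2.\tag{9}$$

By (2), $u^2J(q,p)\lesssim S$. Put $V=V_j=V_{i-1}+S$. By (3), both $\Gamma_V(q)$ and $\Gamma_V(p)$ are at most $\delta^{-d}S$.

Let $k=\lfloor(p+q)/2\rfloor$. After step $j$, the provider could repeat $k$ forever, replacing each current cutoff $Y$ by $\min(Y,k)$ and giving new groups cutoff $k$. Each loss would be at most $L_j$, because $\ell(k,\min(Y,k))\le\ell(p,Y)$. Optimality therefore gives $\Gamma_V(k)\ge-L_j$.

Write $k=tq+(1-t)p$. The three bounds show that
$$t\Gamma_V(q)+(1-t)\Gamma_V(p)-\Gamma_V(k)\lesssim S.$$
The left side equals
$$V\big[t\delta^{-q}+(1-t)\delta^{-p}-\delta^{-k}\big]-B\int_q^p\min\big(t(y-q),(1-t)(p-y)\big)\mu(dy).$$
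The first term is at least $\frac12V(\ln\delta)^2(k-q)(p-k)$, which is $\gtrsim\sigma(p-q)^2$ by Lemma 3(b). The subtracted term is at most $BJ(q,p)\lesssim(d/u)^2S$. This proves (9).

Now take a crossing of $m$ with $n$ intermediate steps. Write $q=z_i$, $p=z_j$ and $u=d-1-nm-p$.

*Case 1: $u\ge1$.* Then $(p-q)u\ge p-m+u=d-1-(n+1)m$. The last number is positive and congruent to $d-1$ modulo $m$, so it is at least $r_m$. Apply (9).

*Case 2: $u\le0$ and $p\ge m+2$.* Here $n\ge1$, since $p\le d-2$. Apply (9) to steps $j-1$ and $j$, noting that $(p-m)(d-1-p)\ge(d-1-m)/2\ge r_m/2$.

*Case 3: $u\le0$ and $p=m+1$.* We show that this happens at most once. Let $\nu\ge1$ be least with $\nu m+m+1\ge d-1$. Suppose two such crossings end at steps $a<b$. Each of these steps is preceded by $\nu$ intervals $m$, so $b-\nu>a$.

For $e\in\{a,b\}$, the *$e$-tail* consists of the intervals from step $e-\nu$ on and the cutoffs of the groups from $e-\nu$ on. All older groups have left by step $e$. The two tails share their first $\nu+1$ intervals. So either can replace the other without changing the losses of older groups.

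Value a tail by its $h$-terms less the losses of its own groups, discounted to its start. By optimality, the $a$-tail is worth at least as much as the $b$-tail. Replacing the $b$-tail by the $a$-tail thus gives another optimal policy, with continuation values $V'_i$.

The two policies agree through step $a$ and have equal utility, so $V'_a=V_a$. By construction, $V'_{b-1}=V_{a-1}$. Since $D_a>0$, we get $V'_{b-1}<V'_a$, which contradicts Lemma 2. ∎

We will also use
$$\sum_{m=1}^{d-2}\log(d/r_m)=O(d).\tag{10}$$
To see this, fix $x\ge1$. If $r_m\le x$ and $m>\sqrt{dx}$, then $m$ is determined by $r_m$ and the positive integer $(d-1-r_m)/m<\sqrt{d/x}$. So at most $2\sqrt{dx}$ values of $m$ have $r_m\le x$. Summing over $x=d,d/2,d/4,\dots$ gives (10).

### D.3 Two adjacent interval lengths

For $q\ge1$, let
$$\Lambda_q=\min_{q\le Y\le q+1}\ \sum_{k=1}^q\big[w_k\,\ell(q,Y)+w_{k+q+1}\,\ell(q+1,Y)\big].$$

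**Lemma 6.** *Let $s_j\ge s_1+2d$. Suppose that all steps with dates in $(s_j-2d,s_j+2d)$ have interval $q$ or $q+1$, where $q\le d-2$. If $E_j>0$, then their total loss is at least $\Lambda_q$, and $E_j\lesssim(d/q)^3\Lambda_q$.*

*Proof.* The groups that contribute to $E_j$ are real, and there are $O(d/q)$ of them. Each has at most $q+1$ cohorts and is present at $O(d/q)$ steps, all in the stated range. Given the schedule, each group's cutoffs minimize its own discounted loss.

If the intervals in the range were non-increasing, setting cutoffs equal to intervals would give these groups no loss. Since $E_j>0$, there are steps $i,i+1$ in the range with intervals $q,q+1$.

Replace both cutoffs of group $i$ at these steps by the projection of $Y_{i,i}$ onto $[q,q+1]$. Neither loss increases. Hence this group alone loses at least $\Lambda_q$.

For the upper bound, let $Y^\circ$ attain $\Lambda_q$. A contributing group could use cutoff $q+1$ before its first interval $q$, and $Y^\circ$ from then on. Its total weight at an interval $q$ is at most $2\sum_{k=1}^qw_k$. At a later interval $q+1$ it is at most $2\sum_{k=1}^qw_{k+q+1}$. So this plan loses at most $2\Lambda_q$ per step.

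The group's steps span fewer than $d$ periods, so its actual undiscounted loss is $\lesssim(d/q)\Lambda_q$. Summing over groups and allowing for the factor $d/z_j$ in $E_j$ completes the proof. ∎

### D.4 Counting blocks

Fix a transient step $j_0$ and let $N=\lfloor(s_{j_0}-s_1)/(2d)\rfloor$. For $1\le b\le N$, *block* $b$ consists of the steps with dates in $(s_1+2d(b-1),\,s_1+2db]$. All these steps are transient. To prove (6), it suffices to show that $N\lesssim d$.

Let $x_b$ be the total cost of block $b$. The intervals in a block sum to at least $d$. So we can mark a step $j$ in it with $(d/z_j)D_j\le x_b$. Call $z(b)=z_j$ the *label* of the block, and write $Q(b)=Q_j$ and $E(b)=E_j$.

We count only blocks with $2\le b\le N-1$. The *neighborhood* of $b$ consists of blocks $b-1,b,b+1$, and $\bar x_b$ is its total cost. By Lemma 2, $0<Q(b)\lesssim\bar x_b$.

We use two observations.

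**(I)** *Suppose a family of blocks satisfies $Q(b)\le2X$ and $\bar x_b\gtrsim X$, where $X>0$. There is an integer $n_0\lesssim1$ such that members $b<b'$ that are $n_0$ places apart in the family satisfy $M(z(b),z(b'))\ge X$. In particular, $z(b)<z(b')$.*

Indeed, at least $n_0-3$ members have neighborhoods strictly between $b$ and $b'$, and each block lies in at most three neighborhoods. By (7), $(n_0-3)X\lesssim4X+M(z(b),z(b'))$. Now take $n_0$ large enough.

**(II)** *Suppose a family has a common label and satisfies $Q(b)\le A$ and $\bar x_b\gtrsim a>0$. Then its size is $\lesssim1+\log^+(A/a)$.*

To see this, divide the family into dyadic classes according to $\max(Q(b),a)$. By (I), each class has $\lesssim1$ members.

*Expensive blocks: $Q(b)>\sigma$.* Consider the class $X<Q(b)\le2X$, with $X=2^k\sigma$ and $k\ge0$. Take every $n_0$th member. By (I), their labels $q_1<\dots<q_t$ satisfy
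$$(q_{i+1}-q_i)\,\mu((q_i,q_{i+1}))\ge Xq_{i+1}/d^3.$$
If $t\ge2$, at least $t/2$ indices $i$ have $q_{i+1}\ge t/2$. Sum the square roots over those indices and apply the Cauchy–Schwarz inequality:
$$\frac t2\sqrt{\frac{Xt}{2d^3}}\le\sqrt{dR}.$$
Thus $t\le\max(1,\,2d\cdot2^{-k/3})$. By Lemma 3(a), $Q(b)\lesssim d^2\sigma$, so $\lesssim\log d$ classes are nonempty. Summing over $k$ shows that there are $\lesssim d$ expensive blocks.

For the remaining blocks, fix a label $z$. Let $r$ be the least of those among $r_{z-1},r_z,r_{z+1}$ that are defined, so that $r\le z$. We show that $\lesssim1+\log(d/r)$ remaining blocks have label $z$. By (10), this will finish the proof.

Set $\sigma_z=\sigma(r/d)^2/K_1$, where $1\le K_1\lesssim1$ is chosen below.

*Intermediate blocks: $\sigma_z<Q(b)\le\sigma$.* By (II), there are $\lesssim1+\log(d/r)$ of these.

*Cheap blocks: $Q(b)\le\sigma_z$.* By (7), the total cost from the first marked step of this family to the last is $\lesssim\sigma_z$. Choose $K_1$ so that this total is below the bound of Lemma 5. Then each $m\in\{z-1,z,z+1\}$ is crossed at most once in that stretch. Discard the first two and the last two members, so that all remaining neighborhoods lie in the stretch.

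Suppose the intervals of a neighborhood are contained in neither $\{z-1,z\}$ nor $\{z,z+1\}$. Then it has intervals strictly on both sides of some $m\in\{z-1,z,z+1\}$. Two disjoint neighborhoods of this kind with the same $m$ produce a crossing of $m$, and four produce two crossings. So only $O(1)$ members are of this kind, and we discard them too.

Split the rest into at most four subfamilies. Each has a common pair $\{q,q+1\}$, with $q\ge1$, containing all neighborhood intervals, and has either $E(b)=0$ throughout or $E(b)>0$ throughout. In the first case put $A=0$. In the second, Lemma 6 gives $\bar x_b\gtrsim\Lambda_q>0$ and a common bound $E(b)\le A$ with $A\lesssim(d/z)^3\Lambda_q$.

Within a subfamily, put $g(b)=(d/z)\Gamma_{V_{j-1}}(z)$, where $j$ is the marked step. By Lemma 2, $g$ is non-decreasing in $b$. By (3),
$$g(b)\le(d/z)D_j\le g(b)+A.$$

Consider first the members with $g(b)\ge A$, and let $g_0$ be the value of $g$ at the earliest. Then $g_0>0$, because $D_j>0$. By (8), the cost between their first and last marked steps is $\lesssim g_0$. Each of them has $x_b\ge g(b)\ge g_0$. So there are $\lesssim1$ of them.

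Members with $g(b)<A$ exist only if $A>0$, and they satisfy $Q(b)\le3A$. By (II) with $a=\Lambda_q$, their number is $\lesssim1+\log(d/z)\le1+\log(d/r)$.

Hence $N\lesssim d$, which proves (6) and the theorem. ∎

## E Proof of Theorem 2

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Limits as $\delta\to1$ are taken with $d$ fixed, and we assume $\delta^d\ge1/2$.

**The distribution.** Let $\lambda=1+\sqrt2$ and $\theta_0=2-\sqrt2$. Define
$$1-F(\theta)=\begin{cases}e^{-\lambda^2\theta},&0\le\theta\le\theta_0,\\[2pt] \kappa(1-\theta)/\theta^2,&\theta_0\le\theta\le1,\end{cases}\qquad\kappa=\frac{2e^{-1-\lambda}}{\lambda}.$$
The two pieces agree at $\theta_0$. The hazard rate is $\lambda^2$ on the first piece and $1/(1-\theta)+2/\theta$ on the second. The latter function is convex and has its minimum, $\lambda^2$, at $\theta_0$. So the density is differentiable and Assumption 2 holds. We have $p^*=\lambda^{-2}$ and $R=1/(e\lambda^2)$.

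Take $c=\lambda e^{-\lambda}(d-1)/2$, which is about $0.108(d-1)$. Maximizing $(1-F(\theta))(z\theta-c)$ over $\theta$ gives
$$\varphi(z)=\begin{cases}0,&z\le c,\\ R(z-c)^2/(d-1),&c\le z\le\lambda c,\\ Rz\,e^{-\lambda^2c/z},&z\ge\lambda c.\end{cases}$$
The density of $\mu$ is $\varphi''$. It vanishes below $c$ and equals $2R/(d-1)$ on $(c,\lambda c]$. Beyond $\lambda c$ it equals $R\lambda^4c^2z^{-3}e^{-\lambda^2c/z}$, which decreases strictly from that value.

Let $B_0=d(d-1)/2$, the limit of $B$ as $\delta\to1$, and put
$$\Delta(z)=Rd(z-c)^2/2-B_0\varphi(z).$$
This function is positive below $c$ and zero on $[c,\lambda c]$. It is strictly convex and increasing beyond $\lambda c$.

The ratio $\varphi''(3c)/\varphi''(\lambda c)$ is an absolute constant below $1$. So $\Delta''=\Omega(d)$ on $[3c,\infty)$. Since $3c<d/3$, it follows that $\Delta(\lceil d/2\rceil)=\Omega(d^3)$.

Let $T=\lfloor\lambda c\rfloor$ and $G(z)=\Delta(z)+\tau(1-z/T)$. Choose $\tau\in(0,1]$ small enough that $0<G(T+1)<G(T+2)$. Note also that $G(z)>0$ for $z<T$. Finally, set $C=Rdc^2/2+\tau$.

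**The steady-state values.** Write $\delta=e^{-\varepsilon}$. Let $V$ be any function of $\delta$ such that $V-\rho(T)$ stays bounded as $\delta\to1$. Since $\varepsilon\alpha\to Rd$, we have $\varepsilon^2V\to Rd$. For fixed $z$, expanding the exponential gives
$$\Gamma_V(z)=\Delta(z)+\tau+(\varepsilon V-\alpha+Rdc)z+o(1).$$
Also $\Gamma_V(T)=(e^{\varepsilon T}-1)(V-\rho(T))\to0$. This determines the limit of the linear coefficient, so $\Gamma_V(z)\to G(z)$.

On $[T+1,\infty)$ we have $\Gamma_V''\ge\varepsilon^2V-B_0\varphi''(T+1)$, which is eventually positive. Hence, for $\delta$ close to $1$, on the positive integers,
$$\Gamma_V(z)>0\text{ for }z\ne T,\qquad\Gamma_V\text{ is increasing for }z\ge T+1.\tag{11}$$
Taking $V=\rho(T)$ shows that $\rho^*=\rho(T)$.

**A gradual policy.** Starting at step 2, use the intervals $\lfloor c\rfloor,\lfloor c\rfloor+1,\dots,T$, and then $T$ forever. Let each real group keep a cutoff equal to its first interval.

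A group is present for $O(1)$ steps, so its cutoff stays within $O(1)$ of the current interval. The same applies to group 1, whose cutoff is equivalent to $\lfloor c\rfloor$ because $\mu$ has no mass below $c$. The density of $\mu$ is $O(1/d)$ and $B\le d^2$. So each step has loss $O(d)$, and only $O(d)$ steps have any loss.

For $\delta$ close to $1$, each interval $z<T$ that is used has $\Gamma_{\rho^*}(z)\le\Delta(z)+2=O(d)$. By (4), this policy is worth $\rho^*-O(d^2)$ from date $s_1$. Every optimal policy therefore satisfies
$$\sum_jD_j\le\rho^*-V_1=O(d^2).\tag{12}$$

**Every optimal policy is gradual.** The value $V_1$ is the same for all optimal policies, and (12) allows us to take $V=V_1$ in (11). By (3) and Lemma 2, $D_j\ge\Gamma_{V_1}(z_j)$.

An interval of length at least $d/2$ would cost at least $\Delta(\lceil d/2\rceil)-O(1)=\Omega(d^3)$. For large $d$, (12) rules this out. Every other interval $z\ne T$ has a fixed positive lower bound on its cost, so it is used only finitely often. Thus the intervals eventually equal $T$.

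For $j\ge2$, let $\hat z_j$ be the projection of $z_j$ onto $[c,T]$, and let $\hat z_1=c$. Put $a_j=(\hat z_j-\hat z_{j-1})^+$. Then $\sum_ja_j\ge T-c=\Omega(d)$.

Since $z_j<d/2$, we have $\sum_{k>z_j}w_k=\Omega(d^2)$. If $j\ge3$ and $a_j>0$, then $J(z_{j-1},z_j)\ge Ra_j^2/(2(d-1))$. So (2) gives $L_{j-1}+L_j=\Omega(da_j^2)$. At step 2, group 1 gives $L_2\ge\varphi(z_2)\sum_{k>z_2}w_k=\Omega(da_2^2)$.

By Lemma 2 and (12), it follows that $\sum_ja_j^2=O(d)$. The Cauchy–Schwarz inequality now yields
$$\#\{j:a_j>0\}\ \ge\ \frac{\big(\sum_ja_j\big)^2}{\sum_ja_j^2}=\Omega(d).$$
Each such $j\ge3$ has $z_j>z_{j-1}$ and $z_j>c=\Omega(d)$. All of these intervals, except possibly the last, lie within the warm-up. Its length is therefore $\Omega(d^2)$. ∎

## F Proof of Proposition 1

Write $\eta=10^{-4}$. Here $R=1/4$, $\alpha=15/16$ and $B=17/4$, and $\varphi(z)=(z-1)^2/(4z)$ for $z\ge1$. Thus
$$\rho(1)=47/64-\eta,\qquad\rho(2)=47/64-\eta/3,\qquad\rho(3)<0.61.$$
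For $z\ge4$, we have $\rho(z)\le2z/(2^z-1)\le8/15$. So $T^*=2$ is the unique maximizer.

Since $\varphi(1)=0$, period 1 can be run from step 2 without loss. An optimal policy therefore has $V_1\ge\rho(1)$, and so $\sum_jD_j\le2\eta/3$.

An interval $z\ge3$ would cost at least $7(\rho(1)-0.61)>1/2$, so none is used. Suppose interval 2 is first used at step $j$. If $j=2$, then $L_2\ge w_3\varphi(2)=1/8$. Otherwise, (2) gives
$$L_{j-1}+L_j\ge J(1,2)=\varphi(1)+\varphi(2)-2\varphi(3/2)=1/24.$$
In both cases Lemma 2 gives $\sum_jD_j\ge2^{-8}/24>2\eta/3$, a contradiction. Hence $z_j=1$ for every $j\ge2$. ∎
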